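# Partial $q^\pi$-Realizability with Unified Softmax Features: Polynomial Time with Resets, Exponential Time without

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi and Tan proved that reinforcement learning is computationally hard when only the softmax policies of one feature map have action values that are linear in a second feature map. They asked whether the hardness extends to unified features. We show that it disappears once policies and values use the same linear class. With a simulator that can reset to visited states, natural policy gradient finds a globally $\epsilon$-optimal policy from $\tilde O(\mathrm{poly}(d,H)/\epsilon^2)$ queries, with no coverage assumption. The result holds for episodic and discounted problems and needs only approximately linear advantages. Given a softmax sampler, the running time is polylogarithmic in the number of actions. Two lower bounds show that neither hypothesis can be dropped. Without resets, every learner with the same sampler needs $2^{\Omega(H)}$ queries, even under exact realizability. If the value class has a single feature that the policy class lacks, the problem is NP-hard with two actions and a known model.

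## 1 Introduction

A reinforcement learning (RL) algorithm for a large state space has to be economical in both samples and computation. With linear function approximation, what is possible depends on which value functions the features represent. If they represent only $q^*$, exponential statistical and computational lower bounds hold [WAS21, KLL+23]. If they represent $q^\pi$ for every policy, a simulator is enough for polynomial-time planning [YHA+22, WGKS22].

Karimi and Tan [KT25] introduced *partial $q^\pi$-realizability* to study the range between these assumptions. Here $q^\pi$ is linear in a feature map $\phi$ only for the policies in a given set. They proved hardness when this set consists of the greedy or softmax policies of a second map $\phi'$. Their reductions use a $\phi$ that is much richer than $\phi'$, and they left the case of unified features open.

**Motivating Questions.** We study the softmax version of that case.

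*Q1: Is RL still hard when the softmax policies are built from the same linear class that represents their values?*

*Q2: If not, does tractability depend on the simulator, and on the match between the two classes?*

The hypothesis in Q1 is the familiar condition of compatible function approximation for log-linear policies [SMSM99, Kak01]. Standard global guarantees for natural policy gradient (NPG) combine it with a sampling distribution that covers a good policy [AKLM21, YDG+23]. Q1 therefore also asks whether this coverage assumption can be removed.

**Main Contributions.** We answer both questions.

1. With resets, the problem is solvable in polynomial time (Theorem 3.1). The algorithm is unregularized stochastic NPG, with rollouts started from a small archive of visited states. The archive only has to cover the algorithm's *own* rollouts, which is a condition that it can test.
2. Without resets, exponentially many queries are necessary when actions are accessed through a softmax sampler (Theorem 3.2). The bound is unconditional, and Theorem 3.1 solves the same instances in polynomial time with the same sampler.
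3. One value feature that is unavailable to the policies makes the problem NP-hard again (Theorem 3.3).

The upper bound builds on the core sets of Yin et al. [YHA+22], the central path property of NPG [MC24], and the second-order error propagation that Foster, Mhammedi and Rohatgi [FMR25] exploit in regularized problems. Appendix A explains what we take from each.

## 2 Preliminaries

**Markov Decision Process.** The state space is countable, with initial state $s_0$. State $s$ has a nonempty action set $\mathcal A(s)$ of size at most $\kappa$, where $\kappa\ge3$. An action yields a reward in $[0,1]$ and then either a next state or termination. From every state and under every policy, the expected number of actions before termination is at most an integer $H$.

This covers episodes of length $H$. It also covers discount factors $\gamma\le 1-1/H$, by terminating with probability $1-\gamma$ at each step. Applying Markov's inequality to successive blocks of $2H$ steps gives
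$$\Pr[\text{more than }2Hn\text{ actions are taken}]\le 2^{-n}.\tag{1}$$

The value functions $v^\pi,q^\pi$ take values in $[0,H]$, and $v^\pi=0$ after termination. We write $A^\pi=q^\pi-v^\pi$, $v^*=\sup_\pi v^\pi$ and $v^\pi(\mu)=\mathbb E_{s\sim\mu}v^\pi(s)$.

**Linear Function Approximations.** The feature map $\phi(s,a)\in\mathbb R^d$ has Euclidean norm at most $1$. Its softmax policies are
$$\pi_\theta(a\mid s)\propto\exp\langle\phi(s,a),\theta\rangle,\qquad\theta\in\mathbb R^d.$$
Let $\phi(s,\pi)=\sum_a\pi(a\mid s)\phi(s,a)$. Weights that depend on the stage $h$ are expressed through the block features $e_h\otimes\phi$.

The notation $x=y\pm e$ means $|x-y|\le e$. The notation $\tilde O$ hides powers of logarithms of the problem parameters, including $\kappa$.

**Access Models.** Under *online access*, the learner runs episodes from $s_0$. Under *reset access*, also called local access, it may in addition simulate a step from any state it has already seen. Reset access is weaker than the generative model used in [KT25].

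Actions are obtained from a *softmax sampler*. Given a visited state $s$ and any $\theta\in\mathbb R^d$, the sampler returns $a\sim\pi_\theta(\cdot\mid s)$ together with $\phi(s,a)$. States and actions are opaque handles that carry no further information. If the actions can be listed, a sampler call costs $O(\kappa d)$ operations. Running times count real arithmetic operations and oracle calls.

## 3 Problem Statement and Main Results

### 3.1 Problem Statement and Definitions

**Definition 3.1 (Unified softmax realizability).** Let $B\ge1$ and $\nu\ge0$. An MDP is *$(B,\nu)$-softmax realizable* if for every $\theta\in\mathbb R^d$ there is a vector $w_\theta$ with $\|w_\theta\|\le B$ such that
$$q^{\pi_\theta}(s,a)-q^{\pi_\theta}(s,b)=\langle\phi(s,a)-\phi(s,b),w_\theta\rangle\pm\nu\qquad\text{for all }s\text{ and }a,b\in\mathcal A(s).$$

If $q^{\pi_\theta}=\langle\phi,w_\theta\rangle$ for all $\theta$, the definition holds with $\nu=0$. It is weaker than this, because it leaves an arbitrary function of the state unconstrained. Nothing is assumed about other policies.

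"Unified" here means that logits and values range over the same linear class. Both may use a single weight vector, or both may use one per stage. The convention in [KT25] gives the values a weight per stage and the policy a shared weight. Under that mixed convention the two classes differ even when $\phi'=\phi$, and our upper bound makes no claim about it.

> **Complexity Problem** uLinear-RL
>
> *Input:* A $(B,\nu)$-softmax realizable MDP with a softmax sampler, the bounds $H,B,\kappa$, and $\epsilon,\delta\in(0,1)$.
>
> *Goal:* With probability at least $1-\delta$, return a policy $\pi$ with $v^\pi(s_0)\ge v^*(s_0)-\epsilon$.

The benchmark is the optimal policy, so a solution also competes with the best softmax policy.

### 3.2 Main Results: Tractability of uLinear-RL and Its Limits

**Theorem 3.1 (Polynomial time with resets).** *There is a tolerance $\tau$ with $1/\tau=\tilde O(d^3H^3/\epsilon)$ such that the following holds whenever $\nu\le\tau$. Under reset access, the NPG algorithm of Section 4.1 solves uLinear-RL with $\tilde O(d^8H^9/\epsilon^2)$ simulator queries and in time*
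$$\mathrm{poly}\big(d,\ H,\ 1/\epsilon,\ \log\kappa,\ \log B,\ \log(1/\delta)\big).$$
*Its output is its last iterate, a softmax policy.*

*If the actions can be listed, a variant has $1/\tau=\tilde O(d^{3/2}H^3/\epsilon)$ and uses $\tilde O(d^5H^9/\epsilon^2)$ queries, with an extra factor $\mathrm{poly}(\kappa)$ in time.*

Thus softmax policies alone give the $\epsilon^{-2}$ rate and the linear dependence on misspecification that are known under all-policy realizability. We have not optimized the powers of $d$ and $H$.

**Theorem 3.2 (Exponential lower bound without resets).** *There is a constant $c>0$ such that for all large $n$ there is a family of MDPs with*
$$H=n,\qquad d=n(n+1),\qquad\kappa\le4^{n+1},\qquad B=4n,$$
*in which every softmax policy has an exactly linear $q$-function and $v^*(s_0)\ge1/2$, and for which the following holds.*

*Suppose an online learner uses at most $2^{cn}$ episodes and sampler calls, and returns a policy that makes at most $2^{cn}$ sampler calls per episode. Then on some member of the family, the expected value of the returned policy is at most $2^{-cn}$.*

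On this family, resets reduce the cost from $\kappa^{\Omega(1)}$ to $\mathrm{polylog}(\kappa)$.

**Theorem 3.3 (One missing feature).** *Consider two-action MDPs with a known model and policy features $\phi'$. Suppose that the $q$-function of every softmax policy of $\phi'$ is exactly linear in $(\phi',\chi)$, where $\chi$ is one known scalar feature, and that all norms are polynomially bounded. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns, with probability $2/3$, a polynomial-time policy whose value is within $1/100$ of the supremum over these softmax policies.*

Theorems 3.2 and 3.3 are proved in Appendices B and C.

## 4 Proof of Theorem 3.1

### 4.1 An Overview of Our Proof

**Parameters.** Let $R=2H\log(\kappa)/\epsilon$ and $\beta=2\sqrt d$. For positive integers $n_0,m,T$, put
$$L=2Hn_0,\qquad\Lambda=\beta\sqrt m,\qquad\tau=\frac1{48RHL\Lambda^3},$$
$$\lambda=\frac{\tau^2}{B^2},\qquad\eta=\frac RT,\qquad\zeta=\exp\Big(-\frac{T\tau^2}{32L^2}\Big).$$
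Choose these integers so that
$$H2^{-n_0}\le\tau,\qquad2^m>(1+4m/\lambda)^d,\qquad8m^2T\zeta\le\delta.\tag2$$
Since $1/\tau$ is polynomial in $n_0$ and $m$, this is possible with $n_0=\tilde O(1)$, $m=\tilde O(d)$ and $T=\tilde O(H^2/\tau^2)$. The last condition implies $T\tau^2\ge32L^2$, and hence
$$\eta L^2\Lambda\le\tau.\tag3$$

**The archive.** The algorithm stores triples $(s_i,a_i,b_i)$, starting with none. Let
$$\psi_i=\phi(s_i,a_i)-\phi(s_i,b_i),\qquad V=\lambda I+\sum_i\psi_i\psi_i^\top.$$
A state $s$ is *covered* if $\|\phi(s,a)-\phi(s,b)\|_{V^{-1}}\le\beta$ for all $a,b\in\mathcal A(s)$.

To *test* a state $s$, factor $V^{-1}=\sum_{j=1}^df_jf_j^\top$ and set $M=2\log(4\kappa)$. For each $j$, sample $a\sim\pi_{Mf_j}(\cdot\mid s)$ and $b\sim\pi_{-Mf_j}(\cdot\mid s)$. If $\|\phi(s,a)-\phi(s,b)\|_{V^{-1}}>1$, raise an *alarm* and report $(s,a,b)$.

An uncovered state raises an alarm with probability at least $1/2$. Indeed, for some $j$ the values $\langle\phi(s,\cdot),f_j\rangle$ have range greater than $2$. Each of the two samples is within $1/2$ of its extreme value, except with probability at most $\kappa e^{-M/2}=1/4$.

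If the actions can be listed, we instead check all pairs and take $\beta=1$. The rest of the proof is the same for both tests.

**The algorithm.** A *rollout* of $\pi$ follows $\pi$ for $L$ steps or until termination, and tests each state before acting in it. A *phase* starts from $\theta_0=0$. For $t=0,\dots,T-1$, with $\pi_t=\pi_{\theta_t}$, it does the following.

1. For each archived triple, play $a_i$ at $s_i$ and roll out $\pi_t$ from the next state. Do the same with $b_i$. Let $Y_{t,i}$ be the first total reward minus the second.
2. Roll out $\pi_t$ once from $s_0$.
3. If any test raised an alarm, add one reported triple to the archive and start a new phase.
4. Otherwise set $\hat w_t=V^{-1}\sum_i\psi_iY_{t,i}$ and $\theta_{t+1}=\theta_t+\eta\hat w_t$.

The first phase that finishes returns $\pi_T$.

Each addition at least doubles $\det V$. An archive of size $m$ would therefore give $2^m\lambda^d\le\det V\le(\lambda+4m)^d$, contrary to (2). So the archive always has fewer than $m$ triples, and there are at most $m$ phases. The number of simulator queries is at most $2m^2T(L+1)$. This gives the query and time bounds of the theorem.

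It remains to prove the following statement and sum it over the phases.

**Proposition 4.1.** *Fix an archive with fewer than $m$ triples. The probability that a phase raises no alarm and returns a policy with $v^{\pi_T}(s_0)<v^*(s_0)-\epsilon$ is at most $\delta/m$.*

We compare the phase with the deterministic *ideal sequence*
$$\bar\theta_0=0,\qquad\bar\theta_{t+1}=\bar\theta_t+\eta w_{\bar\theta_t},\qquad\bar\pi_t=\pi_{\bar\theta_t},$$
which makes accurate updates at all states, including those the algorithm never sees. Define
$$\Delta_t=\sup_{s\text{ covered}}\ \max_{a,b}\ \langle\phi(s,a)-\phi(s,b),\theta_t-\bar\theta_t\rangle,$$
with $\Delta_t=0$ if no state is covered.

A comparison one iteration at a time is too weak. A logit error changes the values on the archive, and extrapolation magnifies this change by $\Lambda$. The resulting bound on $\Delta_T$ is exponential in $R\Lambda$. We sum over iterations before extrapolating.

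**Step-1: Accumulated advantages.** For both sequences, the log-probabilities equal the accumulated advantages up to small errors.

**Step-2: Cancellation of the first-order error.** As a consequence, the accumulated difference in value between the two sequences is approximately a Kullback–Leibler divergence. It is therefore quadratic in $\Delta_t$, which keeps $\Delta_t$ small.

**Step-3: Optimality.** The ideal sequence is globally near-optimal on average, and $\pi_T$ is almost as good as that average.

For the analysis, let the phase run all $T$ iterations and merely record its alarms. This does not change the event in Proposition 4.1.

### 4.2 An In-depth Look at Step-1: Accumulated Advantages

Let $\Gamma_i^\pi=q^\pi(s_i,a_i)-q^\pi(s_i,b_i)$. Let $\xi_{t,i}$ be $Y_{t,i}$ minus its expectation given the earlier iterations. Then $|Y_{t,i}|\le2L$ and $|\xi_{t,i}|\le4L$. By (1) and (2), truncation lowers each expected return by at most $\tau$, so
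$$Y_{t,i}=\Gamma_i^{\pi_t}+\xi_{t,i}\pm\tau.\tag4$$

**Lemma 4.2 (Extrapolation).** *Suppose $\|\psi\|_{V^{-1}}\le\beta$, and let $c_i(\psi)=\psi^\top V^{-1}\psi_i$. Then $\sum_i|c_i(\psi)|\le\Lambda$, and for all $t$ and $\theta$,*
$$\langle\psi,\hat w_t\rangle=\sum_ic_i(\psi)Y_{t,i},\qquad\langle\psi,w_\theta\rangle=\sum_ic_i(\psi)\Gamma_i^{\pi_\theta}\pm2\Lambda\tau.$$

*Proof.* We have $\sum_ic_i(\psi)^2=\psi^\top V^{-1}(V-\lambda I)V^{-1}\psi\le\beta^2$, and Cauchy–Schwarz gives the first claim. The identity for $\hat w_t$ follows from its definition.

For the last claim, write $\psi=\sum_ic_i(\psi)\psi_i+\lambda V^{-1}\psi$. The remainder has norm at most $\sqrt\lambda\,\beta$, so its inner product with $w_\theta$ is at most $\beta\tau$ in absolute value. Replacing each $\langle\psi_i,w_\theta\rangle$ by $\Gamma_i^{\pi_\theta}$ costs at most $\Lambda\nu$. ∎

Let $\ell_t(s,a)=\log\big(|\mathcal A(s)|\,\pi_t(a\mid s)\big)$, and define $\bar\ell_t$ from $\bar\pi_t$ in the same way. For a covered state $s$, put
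$$c_{k,i}(s,a)=c_i\big(\phi(s,a)-\phi(s,\pi_k)\big).$$
Lemma 4.2 applies to this vector by convexity of the norm.

**Lemma 4.3.** *Let $t\le T$. At every state,*
$$\bar\ell_t(s,a)=\eta\sum_{k<t}A^{\bar\pi_k}(s,a)\pm2R\tau.\tag5$$
*At every covered state,*
$$\ell_t(s,a)=\eta\sum_{k<t}A^{\pi_k}(s,a)+\eta\sum_{k<t}\sum_ic_{k,i}(s,a)\xi_{k,i}\pm5R\Lambda\tau.\tag6$$

*Proof.* Suppose the values $\langle\phi(s,\cdot),w\rangle$ have range at most $G$. Hoeffding's lemma gives
$$\log\frac{\pi_{\theta+\eta w}(a\mid s)}{\pi_\theta(a\mid s)}=\eta\langle\phi(s,a)-\phi(s,\pi_\theta),w\rangle\pm\frac{\eta^2G^2}8.\tag7$$
Averaging Definition 3.1 over $b\sim\pi_\theta(\cdot\mid s)$ gives
$$\langle\phi(s,a)-\phi(s,\pi_\theta),w_\theta\rangle=A^{\pi_\theta}(s,a)\pm\tau.\tag8$$

For the ideal updates, $G\le H+\nu\le2H$. Summing (7) and using (8) and (3) proves (5).

For the actual updates at a covered state, $G\le2L\Lambda$ by Lemma 4.2. That lemma, (4) and (8) also give
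$$\langle\phi(s,a)-\phi(s,\pi_k),\hat w_k\rangle=A^{\pi_k}(s,a)+\sum_ic_{k,i}(s,a)\xi_{k,i}\pm4\Lambda\tau.$$
The remainders in (7) sum to at most $R\eta L^2\Lambda^2/2\le R\Lambda\tau$. This proves (6). ∎

We record two further facts. At every covered state,
$$|\ell_t(s,a)-\bar\ell_t(s,a)|\le\Delta_t,\qquad\mathrm{KL}\big(\bar\pi_t(\cdot\mid s)\,\|\,\pi_t(\cdot\mid s)\big)\le\Delta_t^2/8.\tag9$$
The first holds because the two logit vectors differ by a function with range at most $\Delta_t$. The second is (7) with $\theta=\bar\theta_t$ and $\eta w=\theta_t-\bar\theta_t$, averaged over $a\sim\bar\pi_t(\cdot\mid s)$.

### 4.3 An In-depth Look at Step-2: Cancellation of the First-Order Error

Let $\mathcal M$ be the set of starting distributions of the rollouts. It consists of the point mass at $s_0$ and the next-state laws of the pairs $(s_i,a_i)$ and $(s_i,b_i)$. Thus $|\mathcal M|\le2m$.

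Consider a trajectory $X_1,U_1,X_2,U_2,\dots$ with $X_1\sim\mu$ and rewards $r_j$. Let $\sigma$ be the first $j\le L$ at which $X_j$ is terminal or uncovered, and let $\sigma=L+1$ if there is none. The trajectory *exits* if $\sigma\le L$ and $X_\sigma$ is a nonterminal uncovered state. Under any policy,
$$\mathbb E[\sigma-1]\le H,\qquad\Pr[X_\sigma\text{ is nonterminal}]\le\Pr[\text{exit}]+\tau.\tag{10}$$

Telescoping gives a stopped form of the performance difference identity [KL02]. For any policies $\pi$ and $\pi'$,
$$\mathbb E^\pi_\mu\sum_{j<\sigma}A^{\pi'}(X_j,U_j)=\mathbb E^\pi_\mu\Big[\sum_{j<\sigma}r_j+v^{\pi'}(X_\sigma)\Big]-v^{\pi'}(\mu).\tag{11}$$
Expectations of this form are over a fresh trajectory, with the algorithm's iterates held fixed. Define
$$p_t(\mu)=\Pr\nolimits^{\bar\pi_t}_\mu[\text{exit}],\qquad Z_t(\mu)=\eta\sum_{k<t}\sum_i\xi_{k,i}\ \mathbb E^{\bar\pi_t}_\mu\sum_{j<\sigma}c_{k,i}(X_j,U_j).$$
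The numbers $p_t(\mu)$ are deterministic, because the archive is fixed.

**Lemma 4.4 (Good event).** *With probability at least $1-\delta/m$, the following hold for all $1\le t\le T$, all $i$ and all $\mu\in\mathcal M$.*

*(a) $|\sum_{k<t}\xi_{k,i}|\le T\tau$.*

*(b) $|Z_t(\mu)|\le RH\Lambda\tau$.*

*(c) If every iteration $k<t$ raises no alarm and has $\Delta_k\le1/L$, then $t\,p_t(\mu)\le T\tau$.*

*Proof.* By the Azuma–Hoeffding inequality, each instance of (a) fails with probability at most $2\zeta$.

In (b), the policy $\bar\pi_t$ is deterministic. The coefficients of $\xi_{k,i}$ are therefore determined before iteration $k$, and their absolute values sum over $i$ to at most $\eta H\Lambda$. So each instance of (b) also fails with probability at most $2\zeta$.

For (c), fix $t$ and $\mu$ with $t\,p_t(\mu)>T\tau$. Then $p_t(\mu)>\tau$ and $t>W$, where $W=\lfloor T\tau\rfloor\ge T\tau/2$. Take $k$ with $t-W\le k<t$, and suppose $\Delta_k\le1/L$.

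Each ideal update changes a log-probability by at most $2H\eta$. Hence
$$|\bar\ell_k-\bar\ell_t|\le2H\eta W\le2HR\tau\le1/L.$$
By (9), it follows that $\pi_k\ge e^{-2/L}\bar\pi_t$ at covered states. An exit is determined by at most $L$ actions, all taken at covered states. The rollout of $\pi_k$ from $\mu$ therefore exits with probability at least $e^{-2}\tau$, and raises an alarm with probability at least $\tau/15$.

Conditioning successively on these $W$ iterations, the hypothesis of (c) holds with probability at most $e^{-W\tau/15}\le\zeta$.

The total failure probability is at most $8mT\zeta\le\delta/m$. ∎

**Lemma 4.5 (Tracking).** *On the event of Lemma 4.4, if no alarm is raised, then $\Delta_t\le\Delta_\star:=1/(\Lambda L)$ for all $t\le T$.*

*Proof.* We have $\Delta_0=0$. Suppose the claim holds at all times before $t$. Then $t\,p_t(\mu)\le T\tau$ by (c). Also, by (3), one update changes $\Delta$ by at most $\eta(2L\Lambda+2H)\le\Delta_\star$. So $\Delta_t\le2\Delta_\star$.

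Consider the accumulated difference in value,
$$D_t(\mu)=\eta\sum_{k<t}\big(v^{\bar\pi_k}(\mu)-v^{\pi_k}(\mu)\big).$$
Apply (11) with $\pi=\bar\pi_t$, once for $\pi'=\pi_k$ and once for $\pi'=\bar\pi_k$. Subtract and sum over $k<t$. The rewards cancel. By (10), the terms at $X_\sigma$ contribute at most $\eta tH(p_t(\mu)+\tau)\le2RH\tau$. Therefore
$$D_t(\mu)=\mathbb E^{\bar\pi_t}_\mu\sum_{j<\sigma}\eta\sum_{k<t}\big(A^{\pi_k}-A^{\bar\pi_k}\big)(X_j,U_j)\pm2RH\tau.$$

All states in this sum are covered, so we may substitute (5) and (6). Given $X_j$, the mean of $(\ell_t-\bar\ell_t)(X_j,U_j)$ is minus a KL divergence. This gives the central identity of the proof:
$$D_t(\mu)=-\,\mathbb E^{\bar\pi_t}_\mu\sum_{j<\sigma}\mathrm{KL}\big(\bar\pi_t(\cdot\mid X_j)\,\|\,\pi_t(\cdot\mid X_j)\big)-Z_t(\mu)\pm9RH\Lambda\tau.$$
By (9), (10) and (b),
$$|D_t(\mu)|\le H\Delta_t^2/8+10RH\Lambda\tau\qquad\text{for all }\mu\in\mathcal M.\tag{12}$$

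We now extrapolate. Let $\psi$ be a difference of two action features at a covered state. Lemma 4.2, (4) and (a) give
$$\langle\psi,\theta_t-\bar\theta_t\rangle=\sum_ic_i(\psi)\ \eta\sum_{k<t}\big(\Gamma_i^{\pi_k}-\Gamma_i^{\bar\pi_k}\big)\pm4R\Lambda\tau.$$
The immediate rewards cancel in $\Gamma_i^{\pi_k}-\Gamma_i^{\bar\pi_k}$. So the factor multiplying $c_i(\psi)$ is a difference of two values of $D_t$ on $\mathcal M$. By (12) and the choice of $\tau$,
$$\Delta_t\le\frac{\Lambda H\Delta_t^2}4+24RH\Lambda^2\tau=\frac{\Lambda H\Delta_t^2}4+\frac{\Delta_\star}2.$$
Since $\Delta_t\le2\Delta_\star$, the first term is at most $(H/L)\Delta_\star\le\Delta_\star/2$. This completes the induction. ∎

### 4.4 An In-depth Look at Step-3: Optimality of the Last Iterate

Assume the event of Lemma 4.4 and that no alarm is raised. Let $\bar v=\frac1T\sum_{k<T}v^{\bar\pi_k}(s_0)$.

Equation (5) holds at all states, and $\bar\ell_T\le\log\kappa$. For any policy $\pi$, the performance difference identity without stopping gives
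$$R\big(v^\pi(s_0)-\bar v\big)=\mathbb E^\pi_{s_0}\sum_j\eta\sum_{k<T}A^{\bar\pi_k}(X_j,U_j)\le H\log\kappa+2RH\tau.\tag{13}$$

Lemma 4.5 and (c) give $p_T(s_0)\le\tau$. By (9), $\pi_T\le e^{1/L}\bar\pi_T$ at covered states. So under $\pi_T$ the exit probability is at most $e\tau$, and $X_\sigma$ is nonterminal with probability at most $4\tau$.

Apply (11) with $\pi=\pi_T$ and $\pi'=\bar\pi_k$, sum over $k$, and use (5). Rewards are nonnegative, so
$$R\big(v^{\pi_T}(s_0)+4H\tau-\bar v\big)\ge\mathbb E^{\pi_T}_{s_0}\sum_{j<\sigma}\bar\ell_T(X_j,U_j)-2RH\tau\ge-H\Delta_\star-2RH\tau.\tag{14}$$
The last step uses $\bar\ell_T\ge\ell_T-\Delta_\star$. It also uses that the mean of $\ell_T(s,\cdot)$ under $\pi_T$ is a KL divergence from the uniform distribution, and hence nonnegative.

Combining (13) and (14),
$$v^*(s_0)-v^{\pi_T}(s_0)\le\frac{H\log\kappa+H\Delta_\star+8RH\tau}R\le\frac{H\log\kappa+1}R\le\epsilon.$$
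This proves Proposition 4.1 and Theorem 3.1. ∎

## 5 Conclusion and Future Work

With a simulator, the hardness of partial $q^\pi$-realizability under softmax policies requires a mismatch between the policy and value classes. When the classes agree, NPG with resets is efficient without any coverage assumption. One missing feature restores NP-hardness, and removing resets makes the query complexity exponential.

The online lower bound uses exponentially many actions behind a sampler. It does not rule out online algorithms whose running time is polynomial in $\kappa$. The upper bound relies on the smoothness in (9) and does not address greedy policies. We have also not determined the best dependence on $d$ in the misspecification tolerance.

## Appendix A. Extended Discussion of Related Work

| Linear quantity | Access | Result | Work |
|---|---|---|---|
| $q^\pi$ for all policies | Resets | Polynomial time | [YHA+22, WGKS22] |
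| Optimal KL-regularized $q$-function | Resets | Polynomial in a per-step coverage coefficient | [FMR25] |
| $q^\pi$ for softmax policies of other features | Generative model | Hard | [KT25] |
| $q^\pi$ for softmax policies of the same features | Covering distribution | NPG converges | [AKLM21, YDG+23] |
| Advantages of softmax policies of the same features | Resets and sampler | Polynomial time, no coverage | Theorem 3.1 |
| $q^\pi$ for softmax policies of the same features | Online and sampler | $2^{\Omega(H)}$ queries | Theorem 3.2 |

Our algorithm is close to Confident MC-Politex [YHA+22, ABB+19], applied to differences of action values. The test that uses $2d$ extreme actions follows [TBK+23]. The analysis in [YHA+22] also uses an ideal sequence, but its policies switch to true action values outside the covered set. Those policies are not log-linear, so Definition 3.1 does not constrain their values. Our ideal sequence stays in the class. It no longer agrees with the algorithm on covered states, and Lemma 4.5 controls the discrepancy.

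The closest earlier work is [FMR25]. It proves that finite-horizon MDPs with an exactly linear optimal KL-regularized action-value function are learnable with resets, using the fact that regularization makes errors propagate at second order. Müller and Cayci [MC24] show that the exact NPG flow passes through the regularized optima, and equation (5) is a discrete, approximate counterpart of this property.

Together, these two results suggest another route to tractability in the exact finite-horizon case. Its cost would depend on a per-step coverage coefficient that can be as large as $\kappa$. Theorem 3.1 analyzes stochastic NPG itself, allows discounting and misspecification, returns a policy in the class, and has polylogarithmic dependence on $\kappa$. Our sampler is the strong sampling oracle of [FMR25], with a uniform reference policy and no restriction on its parameter.

PC-PG [AHKS20] builds its own cover for policy gradient, but needs a critic that remains accurate after exploration bonuses are added. The recent guarantees of [HJK+26] for softmax-linear policies concern contextual bandits and depend on the coverage of a base policy. Positive online results are known under all-policy realizability [WGS23, Mha24, KZW26] and under linear Bellman completeness [GM24, LBC26].

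Theorem 3.2 borrows the device of a geometrically decaying survival probability from [WAS21, WWK21]. Those constructions only need $q^*$ to be linear. Ours uses products of action sets to keep every softmax policy realizable.

## Appendix B. Proof of Theorem 3.2

Each state will offer two independent choices, called blocks. Under a softmax policy, value is additive over blocks. Realizability then requires only that the expected *number* of blocks of each relevant kind be linear in the features. The transition probabilities themselves may be nonlinear, and we use this freedom to hide a rewarding path.

### B.1 Step-1: Construction of the MDP

Kashin's theorem [Kas77] provides a constant $c_0\in(0,1]$ and, for every $n$, a subspace $E\subseteq\mathbb R^n$ of dimension at least $3n/4$ such that
$$\|x\|_1\ge c_0\sqrt n\,\|x\|_2\qquad\text{for all }x\in E.\tag{15}$$
Let $P_E$ be the orthogonal projection onto $E$.

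The family is indexed by a secret pair $(S,w)$. Draw $S\subseteq[n]$ uniformly, conditioned on $3n/8\le|S|\le5n/8$. For large $n$, this condition has probability at least $1/2$. The vectors of $E$ supported on $S$ form a subspace of dimension at least $n/8$. Draw $w$ uniformly from its unit sphere, and put $g(y)=\langle y,w\rangle/\sqrt n$.

**Blocks.** Extending sign vectors by zeros, define the multisets
$$K=\{P_Ex:x\in\{\pm1\}^S\},\qquad J=\{P_Ex:x\in\{\pm1\}^{[n]\setminus S}\},\qquad J^+=J\cup\{8\sqrt n\,w\}.$$
We call the added vector the *needle*. Since $w\in E$ is a unit vector supported on $S$, we have $|g|\le1$ on $K$, $g=0$ on $J$, and $g=8$ at the needle.

**States and Actions.** Each stage $h\in[n]$ has three states.

| State | Blocks | Flag $f$ |
|---|---|---|
| plain | $K,\ J$ | 1 |
| planted | $K,\ J^+$ | 1 |
| hidden | $J^+,\ J^+$ | 0 |

An action chooses one vector from each block. If their sum is $y$, its feature is $e_h\otimes(f,y)/(20\sqrt n)$, which has norm at most $1$. The initial state is the planted state of stage $1$. Every visit to a state produces a fresh handle.

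**Transitions and Rewards.** For each action, put
$$z=\frac{f+g(y)}8,\qquad p=\min\{z,f/4\}.$$
If $f=1$, then $z\in[0,1/4]$ without the needle and $z\in[1,5/4]$ with it. If $f=0$, then $z\in\{0,1,2\}$ is the number of needles chosen.

At a stage $h<n$, the reward is zero. The next state is planted with probability $p$, plain with probability $f/4-p$, and hidden with probability $(z-p)/2$. Otherwise the episode ends. These probabilities are nonnegative and sum to at most $1$. At stage $n$, the reward is $z/2$ and the episode ends.

Thus the next state has, in expectation, flag $f/4$, a number $f/4$ of blocks $K$, and a number $z$ of blocks $J^+$.

**Lemma B.1.** *Every softmax policy has an exactly linear $q$-function, with a weight vector of norm at most $4n$. Moreover, $v^*(s_0)\ge1/2$.*

*Proof.* Fix a softmax policy. We show by backward induction that its action value at stage $h$ is $\alpha_hf+\gamma_hg(y)$, where $|\alpha_h|\le1/8$ and $0\le\gamma_h\le1/16$. At stage $n$, both coefficients equal $1/16$.

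At stage $h+1$, the policy chooses independently from the two blocks. Its distribution on a block does not depend on which state contains that block. Let $\rho\in[-1,1]$ be its mean of $g$ on $K$, and let $\omega$ be its probability of choosing the needle in $J^+$. The expected counts above show that the action value at stage $h$ is
$$\frac f4(\alpha_{h+1}+\gamma_{h+1}\rho)+8\omega\gamma_{h+1}z=\Big(\frac{\alpha_{h+1}+\gamma_{h+1}\rho}4+\omega\gamma_{h+1}\Big)f+\omega\gamma_{h+1}\,g(y).$$
The new coefficients satisfy the same bounds. The weight for stage $h$ is $20\sqrt n\,(\alpha_h,\gamma_hw/\sqrt n)$, which has norm at most $4\sqrt n$. The full weight vector therefore has norm at most $4n$.

For the second claim, take every available needle. Then $z$ is always at least the number of blocks $J^+$ in the current state. The expected number of such blocks is thus at least $1$ at every stage, and the expected reward is at least $1/2$. ∎

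**Remark B.1.** These MDPs are not $q^\pi$-realizable. Consider a policy that, at stage $n$, chooses uniformly from $K$ and takes the needle only in the planted state. Its action value at stage $n-1$ is $f/64+p/2$. On plain actions, whose features span $\mathbb R\times E$, we have $p=z$. On hidden actions that use a needle, $p=0\ne z$. So this action value is not linear.

### B.2 Step-2: The Needle Cannot Be Found

A sampler call at stage $h$ weights the vectors $y$ of each block by $e^{\langle\vartheta,y\rangle}$. Here $\vartheta\in E$ is obtained from the query by restriction, projection and scaling, none of which depends on the secret. At a planted state, the call returns the needle with probability
$$\omega(\vartheta)\le\frac{\exp(8\sqrt n\,\langle\vartheta,w\rangle)}{\prod_{i\notin S}2\cosh\vartheta_i}.$$

**Lemma B.2.** *There is a constant $c_1>0$ such that, for large $n$ and every fixed $\vartheta\in E$, we have $\mathbb E_{S,w}\,\omega(\vartheta)\le e^{-c_1n}$.*

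*Proof.* By Hoeffding's inequality and (15),
$$\sum_{i\notin S}|\vartheta_i|\ge\frac{\|\vartheta\|_1}4$$
except with probability at most $2e^{-c_0^2n/8}$. The factor $2$ accounts for the conditioning on $|S|$.

A uniform unit vector in dimension $k$ has inner product greater than $t$ with a fixed unit vector with probability at most $e^{-kt^2/2}$ [Bal97]. Take $t=c_0/64$ and $k\ge n/8$. Except with probability $e^{-\Omega(n)}$,
$$8\sqrt n\,\langle\vartheta,w\rangle\le\frac{c_0\sqrt n\,\|\vartheta\|_2}8\le\frac{\|\vartheta\|_1}8.$$

Finally, $2\cosh x\ge\max\{2,e^{|x|}\}\ge\sqrt2\,e^{|x|/2}$. When both displayed events hold, this gives $\omega(\vartheta)\le2^{-(n-|S|)/2}\le2^{-3n/16}$. ∎

Append to the learner one episode in which it executes its returned policy. The total number of episodes and sampler calls is then at most $Q=4\cdot2^{cn}$.

Run this learner in a *null environment*. There every state is plain, every step before stage $n$ is survived with probability $1/4$, and all rewards are zero. A plain state offers the vectors $P_Ex$ for $x\in\{\pm1\}^n$. The null environment is therefore independent of $(S,w)$.

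Now draw $(S,w)$ and attach latent labels to the null run. Label the first state of each episode planted. Label each later state planted with probability $4z$, where $z$ belongs to the preceding action, and plain otherwise. For each sampler call at a state labelled planted, flip a coin with success probability $\omega(\vartheta)$.

In the true MDP, a sample from a planted state that avoids the needle has the same law as a sample from a plain state. An action with $f=1$ and no needle survives with probability exactly $1/4$ and never leads to the hidden state. Hence the labelled null run can be coupled with the true interaction until a coin succeeds or an episode reaches stage $n$. No reward is collected before then.

The queries of the null run are independent of the secret. By Lemma B.2, the probability of collecting any reward is at most
$$Q\big(e^{-c_1n}+4^{1-n}\big),$$
which is at most $2^{-cn}$ for a small enough $c>0$ and large $n$. An episode pays at most $1$. So the expected value of the returned policy, averaged over the secret, is at most $2^{-cn}$, and the same bound holds for some fixed secret. ∎

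## Appendix C. Proof of Theorem 3.3

It is NP-hard to approximate Max-Cut within any constant factor greater than $16/17$ [Hås01, TSSW00]. Take a graph with vertex set $[n]$ and edge set $F$. Let $\mathrm{cut}(x)$ be the fraction of edges cut by $x\in\{\pm1\}^n$, and let $\mathrm{OPT}\ge1/2$ be its maximum.

**Step-1: Construction of the MDP.** As in [KT25], the first $n$ stages form an assignment tree. At stage $i\le n$, the state is $(x_1,\dots,x_{i-1})$. The action $a\in\{\pm1\}$ sets $x_i=a$ and earns no reward.

An edge $e=(u,v)$ is then drawn uniformly. In the final state $(x,e)$, the action $a\in\{\pm1\}$ earns
$$\frac12+\frac{a(x_u-x_v)}4.$$

The policy features lie in $\mathbb R^n\times\mathbb R^n\times\mathbb R^F$. At stage $i\le n$, they are
$$\phi'=\big((x_1,\dots,x_{i-1},a,0,\dots,0),\ e_i,\ 0\big).$$
At the final state, they are $(0,0,a\mathbf 1_e)$. The additional feature $\chi$ is the immediate reward.

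Fix a softmax policy of $\phi'$. The variables $x_j$ are independent, with means $t_j=\tanh\theta_j$. The final action has mean $\tanh\theta_e$, whatever $x$ is. So the expected reward given $x$ has the form $\frac12+\sum_jc_jx_j$, where the $c_j$ depend only on $\theta$ and $\sum_j|c_j|\le\frac12$. At stage $i\le n$, the action value is
$$\sum_{j<i}c_jx_j+c_ia+\Big(\frac12+\sum_{j>i}c_jt_j\Big).$$
At the final stage, it is $\chi$.

One weight vector represents all these values. It has the numbers $c_j$ on the first block, the bracketed constants on the second, zero on the third, and $1$ on $\chi$. Features and weights have norm $O(\sqrt n)$.

**Step-2: Recovering a cut.** Given $x$, the best final action earns $\frac12+\frac12\mathrm{cut}(x)$ in expectation over the edge. Softmax policies approach this behavior for any fixed $x$. The supremum of their values is therefore $\frac12+\frac12\mathrm{OPT}$.

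Any policy within $1/100$ of this value generates an assignment with $\mathbb E[\mathrm{OPT}-\mathrm{cut}(x)]\le1/50$. By Markov's inequality, with probability at least $1/5$ it produces
$$\mathrm{cut}(x)\ge\mathrm{OPT}-\frac1{40}\ge0.95\,\mathrm{OPT}.$$
Repeating the algorithm and keeping the best cut gives a randomized polynomial-time $0.95$-approximation. Since $0.95>16/17$, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
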